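\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Unif}{\mathrm{Unif}}

\title{Universal Rates for Adversarially Robust Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the adversarially robust risk can decay when a realizable distribution is fixed and the sample grows. Without perturbations, the optimal rate is known to be $e^{-n}$, $1/n$, or arbitrarily slow. We characterize the achievable robust rates for every hypothesis class and every perturbation map, for countably supported distributions. An exponential rate is achievable exactly when the class shatters no infinite adversarial Littlestone tree, and otherwise no rate faster than $1/n$ is. A second kind of tree decides, without logarithmic slack, whether a rate $g(n)/n$ is achievable. Every class is either learnable at rate $\log(n)/n$ or requires arbitrarily slow rates. Unlike in the classical theory, infinitely many different behaviors occur between $1/n$ and $\log(n)/n$. We also show that perturbations never make the rate of a class slower than its classical rate.
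\end{abstract}

\section{Introduction}
This paper is about the learning curves of robust predictors, which must classify every allowed perturbation of a test point correctly. PAC bounds describe the worst distribution for each sample size separately. A learning curve instead belongs to one distribution, and it can decay much faster than the PAC bound.

The universal learning framework of Bousquet et al.\ \cite{BHM21} captures this by letting the constants in a rate depend on the distribution. Their main theorem is a trichotomy: the optimal rate of a nontrivial binary class is $e^{-n}$, $1/n$, or arbitrarily slow. To our knowledge, the corresponding problem for the robust loss has remained open. We address the following questions:
\begin{itemize}
\item Which combinatorial property decides whether a class is robustly learnable at a given rate?
\item Does the trichotomy survive, and can perturbations make a class slower to learn?
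\end{itemize}

Our starting point is the orientation game that Ashkezari \cite{Ash26} introduced for robust online learning. There, robust prediction is reduced to choosing between two clean examples that have opposite labels and a common perturbation. Hardness is then witnessed by a tree whose nodes are such pairs. We play a game of this kind for infinitely many rounds, and we also let the adversary present a whole graph of pairs in one round. Single pairs govern exponential rates, and the density of the graphs governs the slower rates.

\subsection*{Related work}
The general theory of robust learnability has concentrated on rates that are uniform over distributions. VC classes are robustly PAC learnable \cite{MHS19}, and it was recently shown that their rate is $O(\mathrm{VC}/n)$ for every perturbation map \cite{Mon26,HS26}. For arbitrary classes, the global one-inclusion graph characterizes robust PAC learnability \cite{MHS22}. These results do not identify exponential rates, and they give no guarantee for classes that are not robustly PAC learnable. The work \cite{Ash26} concerns mistake and regret bounds.

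Universal rates are known for multiclass learning \cite{KVK22,HMZ23}, agnostic learning \cite{HM26}, and regression \cite{AHK24}. The closest papers to ours are \cite{HMZ23,AHK24}. They place one-inclusion structures at the nodes of a tree and obtain trichotomies whose middle rate is linear up to logarithmic factors. Infinitely many optimal rates occur under the absolute loss \cite{AHK24}. The rate $\log(n)/n$ occurs for worst-case empirical risk minimizers \cite{HX24}, whereas our lower bounds hold for all learners.

We borrow several techniques. The use of infinite games, and the batching argument in Lemma~\ref{lem:positions}, come from \cite{BHM21}. Orientations were turned into robust learners in \cite{MHS22,Ash26}. Their relation to density and matchings is familiar in the non-robust setting \cite{HLW94,DS14,ADD24}. Lemma~\ref{lem:boost} is a leave-one-out form of the stability argument for boosting in \cite{CLR25}.

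\subsection*{Contributions}
\begin{itemize}
\item We show that infinite versions of the trees of \cite{Ash26} characterize exponential rates, and that no optimal rate lies between $e^{-n}$ and $1/n$ (Theorem~\ref{thm:exp}).
\item For every rate $g(n)/n$, under mild monotonicity conditions on $g$, we give a necessary and sufficient condition for learnability at that rate (Theorem~\ref{thm:g}).
\item We show that a class is either learnable at rate $\log(n)/n$ or requires arbitrarily slow rates, and we characterize the two cases (Theorem~\ref{thm:gap}).
\item We extend the robust $1/n$ rate of \cite{Mon26,HS26} from VC classes to all classes that are classically learnable at universal rate $1/n$ (Theorem~\ref{thm:vcl}).
\item We show that the trichotomy fails. The optimal rate can be $\log(n)/n$, and there is an infinite hierarchy between this rate and $1/n$ (Theorems~\ref{thm:log} and~\ref{thm:nogap}).
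\end{itemize}

\section{Setup and Problem Formulation}
Let $\X$ be a set, $\cH\subseteq\{0,1\}^\X$ a nonempty class, and $\U:\X\to2^\X$ a perturbation map known to the learner. An \emph{example} is a pair $s=(x,y)\in\X\times\{0,1\}$. The robust loss of $f:\X\to\{0,1\}$ is
\[
\ell(f,s)=\mathbf 1[\exists z\in\U(x): f(z)\ne y],
\]
and its risk is $R_P(f)=\E_{s\sim P}\,\ell(f,s)$. A finite set of examples is \emph{realizable} if some $h\in\cH$ has zero loss on it. A distribution $P$ is realizable if $\inf_{h\in\cH}R_P(h)=0$. A sample of size $n$ from such a $P$ is almost surely realizable, since the probability that it is not is at most $nR_P(h)$ for every $h\in\cH$.

Throughout, distributions have countable support. This is no restriction when $\X$ is countable. We use it only to avoid questions of measurability, and we do not prove that our learners are measurable for general distributions.

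A learner $\A$ maps samples to predictors and may be randomized. We write $e_n(\A,P)$ for its expected risk on $n$ independent examples from $P$.

\begin{definition}[Robust Universal Rates]
The class $\cH$ is \emph{learnable at rate $r(n)$} if there is a learner such that every realizable $P$ has a constant $C$ with $e_n(\A,P)\le Cr(n)$ for all large $n$. An \emph{exponential rate} means a bound $Ce^{-cn}$, where $C,c>0$ may depend on $P$.

The class is \emph{not learnable faster than $r(n)$} if for every learner there are a realizable $P$ and $c>0$ with $e_n(\A,P)\ge cr(n)$ for infinitely many $n$. A rate is \emph{optimal} if both statements hold for it. The class \emph{requires arbitrarily slow rates} if it is not learnable faster than $r(n)$ for every $r(n)\to0$.
\end{definition}

A \emph{gauge} is a nondecreasing function $g:\mathbb N\to[1,\infty)$ such that $g(n)/n$ is nonincreasing. Examples are $1$ and $\ln(en)$. The definition in \cite{BHM21} also permits rescaling $n$ by a constant. For the rates $g(n)/n$ this only changes $C$.

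Two examples $(x,0)$ and $(x',1)$ \emph{conflict} if $\U(x)\cap\U(x')\neq\emptyset$. Every predictor errs on at least one of them. Conversely, every set of examples without a conflicting pair has a predictor with zero loss on it: the indicator of the union of $\U(x)$ over its positive examples.

\section{Characterizing the rates of robust universal learning}
We first define the trees that witness hardness. We then build learners when there is no such tree, and hard distributions when there is one.

\subsection{Webs and trees}

\begin{definition}[Web]
A \emph{web of size $n\ge1$} is a finite nonempty graph $(V,E)$ in which each vertex $v$ carries a set $S_v$ of $n$ examples, such that:
\begin{enumerate}[label=(\alph*)]
\item for each edge $uv$, the set $S_v$ is obtained from $S_u$ by replacing one example with an example that conflicts with it;
\item different edges at a vertex replace different examples.
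\end{enumerate}
Different vertices may carry the same set. The \emph{density} of the web is $|E|/|V|$, which is at most $n/2$.
\end{definition}

Density lower bounds the leave-one-out error. Write $S-s$ for $S\setminus\{s\}$. For any possibly randomized rule $T\mapsto f_T$ and any web,
\begin{equation}\label{eq:loo}
\max_{v\in V}\sum_{s\in S_v}\E\,\ell(f_{S_v-s},s)\ \ge\ |E|/|V|.
\end{equation}
To see this, sum over $v$. The two terms belonging to an edge have the same training set and conflicting test examples, so they add up to at least one. By (b), no term belongs to two edges.

\begin{definition}[Web Tree]
A \emph{web tree} is an infinite rooted tree in which every node carries a web and has one child for each vertex $v$ of that web. The edge to this child is labeled by $S_v$. The tree is \emph{shattered} by $\cH$ if the union of the labels on every finite path from the root is realizable. With the root at depth $1$, we call it:
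\begin{itemize}
\item an \emph{infinite $\U$-Littlestone tree} if every web is a single edge and has size $1$;
\item a \emph{$g$-tree} if every web of size $n$ at depth $t$ has density at least $t\,g(n)$;
\item a \emph{dense tree} if every web at depth $t$ has size at most $6t$ and density at least $t$.
\end{itemize}
\end{definition}

The first kind is the $\U$-adversarial Littlestone tree of \cite{Ash26}, continued to infinite depth.

\subsection{From orientations to learners}
Let $\cF$ be a nonempty family of realizable sets that is closed under subsets. Let $\rho_\cF(n)$ be the supremum of the densities of webs of size at most $n$ whose sets all lie in $\cF$, or $0$ if there is no such web. The next lemma shows that \eqref{eq:loo} is tight up to a factor of two.

\begin{lemma}\label{lem:orient}
There are predictors $(f_T)_{T\in\cF}$ such that $f_T$ has zero loss on $T$ and
\[
\sum_{s\in S}\ell(f_{S-s},s)\le2\rho_\cF(|S|)\qquad\text{for every nonempty }S\in\cF.
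\]
Consequently, if $n\geq 0$ and $s_1,\dots,s_{n+1}\sim P$ almost surely form a member of $\cF$, then
\[
\E\,R_P(f_{\{s_1,\dots,s_n\}})\le\frac{2\rho_\cF(n+1)}{n+1}.
\]
\end{lemma}
\begin{proof}
Fix $m\ge1$. A \emph{candidate} for an $(m-1)$-set $T$ is an example $s\notin T$ with $T\cup\{s\}\in\cF$. An \emph{orientation} chooses, for every $T$, a conflict-free set of candidates, which we call winners. An element $s\in S$ \emph{loses in $S$} if it is not a winner for $S-s$. We seek an orientation in which every $m$-set in $\cF$ has at most $2\rho_\cF(m)$ losers. Each requirement involves finitely many binary choices. By compactness, it is enough to treat a finite family $\cF_0$ of $m$-sets.

Consider the finite zero-sum game in which one player picks an orientation, the other picks $S\in\cF_0$, and the first pays the number of losers in $S$. Let $\lambda$ be its value. The second player has a rational optimal strategy. Write it as the uniform distribution on a list $(S_v)_{v\in V}$, with repetitions.

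For each $T$, form a graph $B_T$ on $\{v:T\subset S_v\}$ by joining two vertices when their additional examples conflict. It is bipartite, since conflicting examples have opposite labels. Copies of the same set have the same neighbors, so a minimum vertex cover contains all of them or none. The vertices outside the cover therefore define a valid set of winners for $T$. Every orientation has at least $\lambda|V|$ losers in total over the list, so these covers have total size at least $\lambda|V|$. By K\H{o}nig's theorem, the graphs $B_T$ have matchings of total size at least $\lambda|V|$. The union of these matchings is a web on $V$. Hence $\lambda\le\rho_\cF(m)$.

Now take an optimal mixed strategy of the first player, and keep the candidates that win with probability greater than $1/2$. No two of them conflict, and every $S\in\cF_0$ has at most $2\lambda$ losers. This is the required orientation.

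A candidate does not conflict with any element of $T$, because members of $\cF$ are realizable. So there is an $f_T$ with zero loss on $T$ and on all its winners. The last claim follows by exchangeability, since an example that occurs twice in the sample incurs no leave-one-out loss.
\end{proof}

For $T\notin\cF$ we set $f_T\equiv0$.

\subsection{Infinite orientation game}
Fix one of the kinds of trees above. Call a web \emph{legal in round $t$} if it is permitted at depth $t$ in a tree of that kind.

\begin{definition}[Infinite Orientation Game]
In each round $t=1,2,\dots$:
\begin{enumerate}[label=(\alph*)]
\item The adversary presents a legal web.
\item The learner answers with a vertex $v_t$ of this web.
\end{enumerate}
The learner wins if at some round $S_{v_1}\cup\dots\cup S_{v_t}$ is not realizable, or the adversary has no legal web.
\end{definition}

The answer $v_t$ names a set that the learner expects not to see in the data. A winning strategy of the adversary unfolds into a shattered tree. Suppose there is no such tree. Then the learner has a winning strategy $\sigma$, by Theorem~\ref{thm:GS}.

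A \emph{position} is a finite play in which the learner follows $\sigma$ and the union of its answers is realizable. A set is \emph{forbidden} at a position $p$ if it is the set $S_v$ with which $\sigma$ answers some legal web at $p$. Let $\cF_p$ be the family of realizable sets with no forbidden subset. By construction,
\begin{equation}\label{eq:nolegal}
\text{no web that is legal at $p$ has all of its sets in $\cF_p$.}
\end{equation}
We call $p$ \emph{good} for $P$ if every finite sample from $P$ almost surely belongs to $\cF_p$.

\begin{lemma}\label{lem:positions}
There is a rule that maps $2n$ examples to a nonempty list of positions, with the following property. For every realizable $P$ there are $m^*,C,c>0$ such that, with probability at least $1-Ce^{-cn}$, all listed positions have at most $m^*$ rounds and at least $3/4$ of them are good.
\end{lemma}
\begin{proof}
Given $s_1,s_2,\ldots\sim P$, start from the empty position $p_0$. If $\{s_1,\dots,s_m\}$ has a subset forbidden at $p_{m-1}$, obtain $p_m$ by playing one round in which $\sigma$ answers with such a subset, chosen by a fixed rule. Otherwise let $p_m=p_{m-1}$.

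All answers are subsets of the sample, so their union almost surely stays realizable. Since $\sigma$ is winning, the position almost surely changes only finitely often. If $p_m$ is not good, then for some $b$ each later block of $b$ examples contains a forbidden set with a fixed positive probability. In that case the position almost surely changes again. Therefore $\Pr[p_m\text{ is not good}]\to0$.

The rule is as follows.
\begin{enumerate}
\item For each $m\le n$, cut the first $n$ examples into $\lfloor n/m\rfloor$ batches of length $m$, and compute $p_m$ on each batch.
\item Call a position $p$ \emph{refuted} if the set of the last $n$ examples is not in $\cF_p$.
\item Output the list for the least $m$ at which at most $1/8$ of the positions are refuted. Use $m=1$ if there is none.
\end{enumerate}
Choose $m^*$ with $\Pr[p_{m^*}\text{ is not good}]\le1/16$. Call $p$ \emph{$b$-elusive} if it is not good, but a sample of size $b$ lies in $\cF_p$ with probability greater than $1/2$. A fixed position stops being $b$-elusive once $b$ is large. So we can fix $b$ with $\Pr[p_m\text{ is $b$-elusive}]\le1/16$ for all $m\le m^*$.

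The following three events hold outside probability $Ce^{-cn}$.
\begin{itemize}
\item At most $1/8$ of the list for $m^*$ is not good.
\item For each $m\le m^*$, at most $1/8$ of the list for $m$ is $b$-elusive.
\item In these lists, every position that is neither good nor $b$-elusive is refuted.
\end{itemize}
The first two follow from Hoeffding's inequality. For the third, there are at most $m^*n$ such positions, and each escapes with probability at most $2^{-\lfloor n/b\rfloor}$. Good positions are almost surely not refuted, so the selected $m$ is at most $m^*$. In its list, each position that is not good is refuted or $b$-elusive. These make up at most $1/4$ of the list.
\end{proof}

Our learners attach a predictor $f^p$ to each listed position, using at most $n$ fresh examples, and take the majority vote. If the vote errs on an example, then at least half of the predictors err on it. On the event of Lemma~\ref{lem:positions}, at least a quarter of the list is then good and errs. The expected risk of the vote is thus at most
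\begin{equation}\label{eq:vote}
Ce^{-cn}+4\sup\{\E\,R_P(f^p): p\text{ is good and has at most $m^*$ rounds}\}.
\end{equation}

\subsection{From trees to hard distributions}

\begin{lemma}\label{lem:lower}
Let $\cH$ shatter a web tree, and let $b_1,b_2,\dots$ be functions on $\mathbb N$. Suppose that for all integers $t,a\ge1$, every node has a descendant whose web has some size $n$ and density at least $b_t(an)$. Then for every learner there are a realizable $P$ and $m_1<m_2<\cdots$ such that
\[
e_{m_t}(\A,P)\ge\frac{b_t(m_t)}{16\,m_t}\qquad\text{for all }t.
\]
\end{lemma}
\begin{proof}
We walk down the tree. Follow any edge from the root, call its label $T_0$, and set $w_0=a_1=1$. At stage $t\ge1$, move to a descendant whose web has size $n_t$ and density at least $b_t(a_tn_t)$. Put
\[
m_t=a_tn_t,\qquad w_t=\frac1{2a_t},\qquad a_{t+1}=2m_t.
\]
For a vertex $v$ of this web, let $P_{t,v}$ be the normalization of $\sum_{j<t}w_j\Unif(T_j)+w_t\Unif(S_v)$. Let $\hat f_v$ be the output of $\A$ on $m_t$ examples from $P_{t,v}$.

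Suppose an edge $uv$ replaces $s$ with $s'$. The total variation distance between $P_{t,u}$ and $P_{t,v}$ is at most $w_t/n_t=1/(2m_t)$. The two samples can therefore be coupled to agree with probability at least $1/2$, which gives
\[
\E\,\ell(\hat f_u,s)+\E\,\ell(\hat f_v,s')\ge1/2.
\]
Summing over the edges, we find a vertex $v_t$ with $\sum_{s\in S_{v_t}}\E\,\ell(\hat f_{v_t},s)\ge b_t(m_t)/2$. Set $T_t=S_{v_t}$ and move to the corresponding child.

Let $P$ be the normalization of $\sum_{j\ge0}w_j\Unif(T_j)$. It is realizable because every finite union of the sets $T_j$ is. Each weight is at most half of the preceding one. Hence the total weight lies in $[1,2]$, and $\sum_{j>t}w_j\le2w_{t+1}=1/(2m_t)$. It follows that $P^{m_t}\ge\frac12P_{t,v_t}^{m_t}$ as measures. Moreover, each $s\in T_t$ has $P$-mass at least $w_t/(2n_t)=1/(4m_t)$. Multiplying the three bounds proves the lemma.
\end{proof}

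We can now prove the two characterizations.

\begin{theorem}\label{thm:exp}
If $\cH$ shatters an infinite $\U$-Littlestone tree, then it is not learnable faster than $1/n$. Otherwise it is learnable at an exponential rate.
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:lower} with $b_t\equiv1/2$.

For the upper bound, play the game for $\U$-Littlestone trees. By \eqref{eq:nolegal}, $\rho_{\cF_p}(1)=0$ at every position $p$. Let $f^p$ be the predictor $f_\emptyset$ that Lemma~\ref{lem:orient} gives for $\cF_p$. It has risk zero whenever $p$ is good, so \eqref{eq:vote} is at most $Ce^{-cn}$.
\end{proof}

\begin{remark}
The exponential rate cannot be improved except in a trivial case. Suppose $s,s'$ conflict and both $\{s_0,s\}$ and $\{s_0,s'\}$ are realizable. Under the uniform distribution on either set, the sample contains only $s_0$ with probability $2^{-n}$. So one of the two distributions has $e_n\ge2^{-n-2}$ infinitely often. If no such triple exists, then the examples that are jointly realizable with a given example are conflict-free, and one example suffices for zero risk.
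\end{remark}

\begin{theorem}\label{thm:g}
For every gauge $g$, the class $\cH$ is learnable at rate $g(n)/n$ if and only if it shatters no $g$-tree.
\end{theorem}
\begin{proof}
Suppose $\cH$ shatters a $g$-tree. A web of size $n$ at depth at least $ta$ has density at least $ta\,g(n)\ge t\,g(an)$. By Lemma~\ref{lem:lower} with $b_t=tg$, every learner has a realizable $P$ for which $n\,e_n(\A,P)/g(n)$ is unbounded.

Suppose it shatters none, and play the game for $g$-trees. Let $f^p$ be the predictor of Lemma~\ref{lem:orient} for $\cF_p$, trained on the $n$ fresh examples. If $p$ has at most $m^*$ rounds, then \eqref{eq:nolegal} gives $\rho_{\cF_p}(n+1)\le(m^*+1)g(n+1)$. By \eqref{eq:vote}, the expected risk from $3n$ examples is at most
\[
Ce^{-cn}+8(m^*+1)\frac{g(n+1)}{n+1}.
\]
Given $N$ examples, take $n=\lfloor N/3\rfloor$. The bound is then $O(g(N)/N)$.
\end{proof}

\section{A gap above the rate $\log(n)/n$}
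We next show that a web whose density is large compared with the logarithm of its size yields a smaller web of linear density.

\begin{lemma}\label{lem:boost}
If $\rho_\cF(6t)\le t$ for some integer $t\ge1$, then $\rho_\cF(n)\le108\,t\ln(en)$ for all $n$.
\end{lemma}
\begin{proof}
Webs of size one have density at most $1/2$, so consider a web of size $n\ge2$ with sets in $\cF$. Put $d=6t-1$ and $K=\lceil18\ln n\rceil$. By Lemma~\ref{lem:orient}, $d$ draws from any distribution supported on a member of $\cF$ give a predictor of expected risk at most $1/3$.

Consider the following rule on a nonempty set $T\in\cF$. Give each example weight one. In each of $K$ rounds, draw $d$ examples independently in proportion to the weights, compute their predictor, and double the weights of the examples on which it errs. Output the majority vote of the $K$ predictors.

Run the rule on an $n$-set $S\in\cF$. The expected total weight grows by a factor of at most $4/3$ per round. An example on which the vote errs has final weight at least $2^{K/2}$. So the expected number of errors on $S$ is at most $n(8/9)^{K/2}\le1$.

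A sequence of draws that avoids $s$ gives the same output on $S-s$ as on $S$. It is also at least as likely on $S-s$, where the normalizing weights are smaller. Therefore
\[
\Pr[\text{the run on $S-s$ errs on $s$}]\le\Pr[\text{the run on $S$ draws $s$ or errs on $s$}].
\]
Summing over $s\in S$ gives at most $dK+1\le108\,t\ln(en)$. Now apply \eqref{eq:loo}.
\end{proof}

\begin{theorem}\label{thm:gap}
If $\cH$ shatters a dense tree, then it requires arbitrarily slow rates. Otherwise it is learnable at rate $\log(n)/n$.
\end{theorem}
\begin{proof}
Let $r(n)\to0$. In a dense tree, a web at depth $\tau$ has size $n\in[2\tau,6\tau]$ and density at least $\tau$. For fixed $a$ and large $\tau$, we have $\tau\ge16an\,r(an)$. The lower bound follows from Lemma~\ref{lem:lower} with $b_t(m)=16m\,r(m)$.

For the upper bound, let $g(n)=\ln(en)$. By Theorem~\ref{thm:g}, it is enough to turn a shattered $g$-tree into a shattered dense tree. To build a node of depth $t$, descend from the current node of the $g$-tree to a node of depth greater than $108t$. Let $\cF$ consist of all subsets of the sets in its web. Lemma~\ref{lem:boost} gives $\rho_\cF(6t)>t$, so $\cF$ contains a web of size at most $6t$ and density greater than $t$. Place this web at the new node. Each of its sets is contained in some set $S_v$ of the original web, and we continue the construction from the child corresponding to $v$. The resulting tree is dense and shattered.
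\end{proof}

\section{Comparison with learning without perturbations}
An infinite Littlestone tree has one point at each node and one child for each label. An infinite VCL tree has $t$ points at each node of depth $t$ and one child for each labeling of them. We say that $\cH$ has such a tree if every finite path is consistent with some $h\in\cH$. These are the classical obstructions to the rates $e^{-n}$ and $1/n$, respectively \cite{BHM21}.

\begin{theorem}\label{thm:vcl}
Let $\U$ be any perturbation map. If $\cH$ has no infinite Littlestone tree, then it is robustly learnable at an exponential rate. If $\cH$ has no infinite VCL tree, then it is robustly learnable at rate $1/n$.
\end{theorem}
\begin{proof}
In a shattered infinite $\U$-Littlestone tree, replace each conflicting pair by a common perturbation. The result is an infinite Littlestone tree. So the first claim follows from Theorem~\ref{thm:exp}.

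For the second claim, call $\cG\subseteq\cH$ \emph{hard} if it shatters a $1$-tree, that is, a $g$-tree with $g\equiv1$. By Theorem~\ref{thm:g}, it is enough to show that a hard class has an infinite VCL tree.

The subtree below any node of a $1$-tree is again a $1$-tree. It follows that if $\cG_1\cup\cG_2$ is hard, then so is $\cG_1$ or $\cG_2$. Indeed, either $\cG_1$ realizes every finite path, or it fails on some path and $\cG_2$ shatters the subtree below that path.

Let $\cG$ be hard and let $k\ge1$. Choose a web of density at least $60k$ in its tree. For every edge of the web, choose a common perturbation of the two conflicting examples, and let $Z$ be the finite set of chosen points. For each vertex $v$, the hypotheses in $\cG$ with zero loss on $S_v$ form a hard class. Partition this class by the restriction to $Z$. One of the finitely many parts is hard. Let $\beta_v$ be its restriction to $Z$, extended by zero to $\X$.

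With respect to $\U'(x)=\U(x)\cap Z$, our graph is still a web, and $\beta_v$ has zero loss on $S_v$. By \eqref{eq:loo} and Theorem~\ref{thm:HS}, the class $\{\beta_v\}_v$ has VC dimension at least $k$. It therefore shatters $k$ points, which must lie in $Z$. For each labeling of these points, the hypotheses in $\cG$ with that labeling form a hard class. Applying this step recursively for $k=1,2,\dots$ produces an infinite VCL tree.
\end{proof}

Since $\U(x)=\{x\}$ is one of the perturbation maps, the worst robust rate of a class over all $\U$ is exactly its classical rate.

\section{Rates between $1/n$ and $\log(n)/n$}
For a specific $\U$, new rates appear. We build them by stacking finite pieces.

A \emph{gadget} consists of finitely many \emph{symbols}, each with a \emph{site} and a label in $\{0,1\}$, together with a family of \emph{configurations}. A configuration is a set of symbols with at most one symbol per site. Two symbols conflict if they have the same site and opposite labels. We define webs and $\rho(n)$ for a gadget using the family of subsets of configurations. Inequality \eqref{eq:loo} holds, with the same proof, for rules that predict a label at each site.

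\begin{lemma}\label{lem:stack}
For each $t\ge1$, take a gadget with density function $\rho_t$ and a web $W_t$ whose sets are configurations of it. There are a countable $\X$, a map $\U$ with $x\in\U(x)$ and $|\U(x)|\le3$, and a class $\cH$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\cH$ shatters a tree with a copy of $W_t$ at every node of depth $t$;
\item every web of size $n$ with realizable sets has density at most $\sup_t\rho_t(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Form the tree in (a), giving each node its own copy of the sites and symbols of its gadget. Let $\X$ consist of all these sites and symbols and two more points $o_0,o_1$. For a symbol $\omega$ with site $i$ and label $y$, set $\U(\omega)=\{\omega,i,o_y\}$, and identify $\omega$ with the example $(\omega,y)$. For every other point, set $\U(x)=\{x,o_0,o_1\}$. The two notions of conflict between symbols now agree.

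Each infinite branch defines a hypothesis $h$ as follows. Put $h(o_y)=y$. If a symbol with label $y$ appears on the branch, let $h$ equal $y$ on the symbol and on its site. On every other symbol, let $h$ be the opposite of its label, and on every other site let $h=0$. Then $h$ has zero loss exactly on the symbols of its branch. This proves (a).

Suppose an edge of a web replaces a symbol of node $\nu$. Its two sets cannot share a symbol of a deeper node. Such a symbol would determine the configuration at $\nu$, and this configuration cannot contain both conflicting symbols. So every edge acts on the deepest node that its sets meet, and this node is the same throughout a connected component. Deleting all symbols of other nodes turns the component into a web of one gadget, of size at most $n$. This proves (b).
\end{proof}

\subsection{A class with optimal rate $\log(n)/n$}

\begin{theorem}\label{thm:log}
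There are $\cH$ and $\U$ on a countable domain whose optimal rate is $\log(n)/n$.
\end{theorem}
\begin{proof}
Gadget $k$ has $N=k2^k$ sites. A \emph{state} consists of a set $Q$ of at most $k$ sites and a loopless digraph on all sites. We require that no arc enters $Q$ and that any two sites outside $Q$ are joined by exactly one arc. The state defines a configuration. At $i\in Q$, the symbol has label $1$ and records the out-neighbors of $i$. At $j\notin Q$, the symbol has label $0$ and records the in-neighbors of $j$.

\emph{Lower bound.} Given a state and $i\in Q$, add the arc $j\to i$ for each $j\notin Q$ that is not an out-neighbor of $i$, and then remove $i$ from $Q$. The result is a state, and only the symbol at $i$ has changed. The original state can be recovered by deleting the arcs into $i$ and returning $i$ to $Q$. So these moves form a web $W_k$ of size $N$ on the states. Its density is the average of $|Q|$.

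The number of states with $|Q|=q$ is $\binom Nq2^{\binom N2-\binom q2}$. The ratio of the counts for $q$ and $q-1$ is $(N-q+1)/(q2^{q-1})$, which is at least $1$ for $q\le k$. Hence $W_k$ has density at least $k/2$.

Let $\cH,\U$ be given by Lemma~\ref{lem:stack}. If $4^k\ge a$, then $aN\le16^k$, and so $k/2\ge\log_2(aN)/8$. By Lemma~\ref{lem:lower}, $\cH$ is not learnable faster than $\log(n)/n$.

\emph{Upper bound.} Fix $n$ and put $\theta=\lceil\sqrt n\rceil$. Call a negative symbol of a set $T$ \emph{free} if it records no positive site of $T$. Given $T$, predict $0$ at site $i$ if $i$ is recorded by a positive symbol of $T$ or by at least $\theta$ free symbols. Otherwise predict $1$.

We count the leave-one-out errors on an $n$-element subset $S$ of a configuration. An error at a positive site $i$ requires $\theta$ negative sites of $S$ whose only in-neighbor among the positive sites of $S$ is $i$. There are at most $n/\theta$ such errors. An error at a negative site requires that site to be free in $S$ and to have fewer than $\theta$ free out-neighbors. If there are $q$ such sites, they span $\binom q2\le q(\theta-1)$ arcs, so $q\le2\theta-1$.

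The total is at most $4\sqrt n$, so \eqref{eq:loo} gives $\rho_k(n)\le4\sqrt n$ for all $k$. Since $4\sqrt{6t}<t$ for large $t$, Lemma~\ref{lem:stack}(b) rules out a shattered dense tree. Theorem~\ref{thm:gap} completes the proof.
\end{proof}

\subsection{No gap above the rate $1/n$}
We now need gadgets that contain dense webs, but only of very large size. In this subsection, graphs are finite, simple, and properly edge-colored. We write $\delta(\Lambda)$ for the largest ratio of edges to vertices in a subgraph of $\Lambda$.

If there is a color-preserving homomorphism $F\to\Lambda$, then
\begin{equation}\label{eq:hom}
\delta(F)\le\delta(\Lambda).
\end{equation}
Indeed, take any subgraph $F'$ of $F$, and let $w_u$ be the number of its vertices mapped to $u$. The edges mapped to an edge $uv$ form a matching. Hence
\[
|E(F')|\le\sum_{uv\in E(\Lambda)}\min(w_u,w_v)\le\sum_{j\ge1}\delta(\Lambda)\,|\{u:w_u\ge j\}|=\delta(\Lambda)\,|V(F')|.
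\]

For a set $D$ of colors, a \emph{$D$-image} of $G$ is a graph $\Lambda_D$ with a map $\varphi_D:V(G)\to V(\Lambda_D)$. The map must send every edge with a color in $D$ to an edge of the same color, and identify the ends of every other edge.

\begin{lemma}\label{lem:graph}
For all integers $k,M\ge1$ there is a graph $G$ with $|E(G)|/|V(G)|=k$ such that every set $D$ of colors has an image with $\delta(\Lambda_D)\le2k$, and also $\delta(\Lambda_D)\le3$ if $|D|\le M$.
\end{lemma}
\begin{proof}
Let $\gamma=2kM$. Start from a single vertex, which is its own image, and perform the following two steps $2k$ times.

\emph{Step 1: remove short cycles from the images.} By Theorem~\ref{thm:cover}, each $\Lambda_D$ has a cover with no cycle shorter than $\gamma$. Replace $G$ by the graph on all tuples $(v,(u_D)_D)$ in which $u_D$ is a vertex of this cover above $\varphi_D(v)$. An edge $vv'$ of color $i$ moves $u_D$ along the lifted edge if $i\in D$, and fixes $u_D$ otherwise. The new graph covers $G$ with equally many vertices above each vertex, so its ratio of edges to vertices is unchanged. The covers are its images. By \eqref{eq:hom}, their values of $\delta$ have not increased.

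\emph{Step 2: add new colors.} Let $J$ be a set of $N=|V(G)|$ new colors. A \emph{key} is a vector $\kappa\in(V(G)\cup\{\star\})^J$ with at most one $\star$. The new graph has vertices $(v,\kappa)$. For each key, it contains a copy of $G$ in the first coordinate. In addition, if $\kappa$ has no $\star$ and $\kappa_j=v$, we join $(v,\kappa)$ by an edge of color $j$ to the vertex obtained by changing $\kappa_j$ to $\star$.

There are $N^N$ keys without a star and $N\cdot N^{N-1}$ keys with one. Every starred vertex has exactly one new edge, and every new edge has exactly one starred end. So the ratio of edges to vertices grows by $1/2$.

Consider a color set $D_0\cup J_0$, where $D_0$ is old and $J_0\subseteq J$. Apply the same construction to $\Lambda_{D_0}$, with keys indexed by $J_0$, and call the result $\Lambda'$. Applying $\varphi_{D_0}$ to $v$ and to the unstarred entries $\kappa_j$ with $j\in J_0$ makes $\Lambda'$ an image of the new graph.

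To bound $\delta(\Lambda')$, take a new edge of $\Lambda'$ with unstarred end $(u,\kappa)$. Charge it to this end if $u$ occurs exactly once in $\kappa$, and to the starred end otherwise. No vertex is charged twice, so $\delta(\Lambda')\le\delta(\Lambda_{D_0})+1$.

Now suppose $|D_0\cup J_0|\le M$. The first coordinate of every charged vertex occurs in its own key. So each copy of $\Lambda_{D_0}$ has at most $M$ charged vertices. Consider $w$ vertices in one copy. If $w<\gamma$, they span a forest, and their old edges and charges total at most $2w$. If $w\ge\gamma$, the total is at most $(\delta(\Lambda_{D_0})+M/\gamma)w$. Summing over the copies gives
\[
\delta(\Lambda')\le\max\Bigl\{2,\ \delta(\Lambda_{D_0})+\frac1{2k}\Bigr\}.
\]
After $2k$ repetitions, all the claimed bounds hold.
\end{proof}

\begin{theorem}\label{thm:nogap}
For every unbounded gauge $g$, there are $\cH$ and $\U$ on a countable domain and an unbounded gauge $g'\le g$ such that $\cH$ is learnable at rate $g(n)/n$ but not at rate $g'(n)/n$. In particular, it is not learnable at rate $1/n$.
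\end{theorem}
\begin{proof}
For each $k$, choose $M$ with $g(M)\ge k$ and apply Lemma~\ref{lem:graph}. Restrict $G$ to a connected component whose ratio of edges to vertices is at least $k$, and fix a vertex $o$ in it. For a walk $\pi$ from $o$, let $E_D(\pi)$ be the set of edges of $\Lambda_D$ that the image of $\pi$ traverses an odd number of times.

The sites of gadget $k$ are the colors. Each walk $\pi$ defines a configuration. Its symbol at site $i$ records the color-$i$ part of $E_D(\pi)$ for every $D\ni i$. The label of this symbol is the parity of the number of color-$i$ steps in $\pi$, which is also the parity of the size of each recorded part. There are finitely many symbols.

A step of color $i$ changes only the symbol at $i$, and it flips the label there. The pairs consisting of the endpoint of $\pi$ and $(E_D(\pi))_D$ form a finite cover of the connected graph $G$. This cover is a web $W_k$ of density at least $k$.

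Next consider any connected web of size $n$ in the gadget, and color each edge by the site at which it acts. All its sets have the same set $D$ of $n$ sites. A set coming from a walk $\pi$ determines $E_D(\pi)$. The odd-degree vertices of $E_D(\pi)$ form the set $\{\varphi_D(o)\}\triangle\{u\}$, where $u$ is the image of the endpoint of $\pi$. So the set also determines $u$.

Along a web edge of color $i$, let this vertex change from $u$ to $u'$. The set $E_D$ changes by an odd number of color-$i$ edges. These edges are pairwise disjoint, and their endpoints form the set $\{u\}\triangle\{u'\}$. So there is exactly one of them, namely $uu'$. The web therefore has a color-preserving homomorphism to $\Lambda_D$. By \eqref{eq:hom}, its density is at most $3$ if $n\le M$, and at most $2k\le2g(n)$ otherwise. Thus $\rho_k(n)\le3g(n)$ for all $n$.

Let $\cH,\U$ be given by Lemma~\ref{lem:stack}. By part (b), $\cH$ shatters no $g$-tree, so it is learnable at rate $g(n)/n$. Let $n_k$ be the size of $W_k$, and set
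\[
g'(n)=\min\Bigl\{g(n),\ \min_{k\ge1}\sqrt k\,\max(1,n/n_k)\Bigr\}.
\]
This is an unbounded gauge, and $g'(n_k)\le\sqrt k$. The web $W_{t^2}$ has density at least $t^2\ge t\,g'(n_{t^2})$. So descending to depths $1,4,9,\dots$ in the tree of part (a) gives a shattered $g'$-tree. By Theorem~\ref{thm:g}, the rate $g'(n)/n$ is not achievable.
\end{proof}

Starting from $g(n)=\ln(en)$ and applying Theorem~\ref{thm:nogap} repeatedly gives an infinite sequence of classes, no two of which have the same achievable rates. Hence no finite list of cases can replace the classical trichotomy.

\section{Conclusion}
We characterized the universal rates of realizable robust learning through an infinite orientation game. The gap between $e^{-n}$ and $1/n$ persists under perturbations. The classical gap above $1/n$ moves up to $\log(n)/n$, and infinitely many behaviors occur below it. By Theorem~\ref{thm:vcl}, these new behaviors occur only for classes that require arbitrarily slow rates without perturbations.

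Several questions remain.
\begin{itemize}
\item Under which conditions on $\cH$ and $\U$ can our learners be made measurable for all distributions on a Polish space? Our lower bounds apply there unchanged.
\item Theorem~\ref{thm:g} determines the achievable rates of any given class. Is every rate $g(n)/n$ with $g(n)=O(\log n)$ optimal for some class?
\item What are the robust analogues of the agnostic universal rates of \cite{HM26}?
\end{itemize}

\appendix
\section{Results used as black boxes}
Besides the minimax theorem, K\H{o}nig's theorem, Hoeffding's inequality, and compactness, the proofs use the following results.

\begin{theorem}[\cite{GS53}]\label{thm:GS}
Consider an infinite two-player game of perfect information with arbitrary sets of moves. If every win of the second player is decided after finitely many rounds, then one of the players has a winning strategy.
\end{theorem}

\begin{theorem}[\cite{HS26}, realizable leave-one-out bound]\label{thm:HS}
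For every binary class of VC dimension $d<\infty$ and every perturbation map, there is a rule $T\mapsto f_T$ such that $\sum_{s\in S}\ell(f_{S-s},s)\le60d$ for every finite robustly realizable set $S$.
\end{theorem}

A \emph{cover} of a graph is a graph with a surjective homomorphism to it that is bijective on the edges at each vertex. A cover inherits the edge colors. The following is a standard consequence of the residual finiteness of free groups.

\begin{theorem}\label{thm:cover}
For every $\gamma$, every finite graph has a finite cover with equally many vertices above each vertex and no cycle of length less than $\gamma$.
\end{theorem}

\end{document}
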